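\documentclass[a4paper,pra,notitlepage]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\M}{\mathcal{M}}
\newcommand{\ACE}{\mathrm{ACE}}
\newcommand{\tzero}{\mathsf{zero}}
\newcommand{\tone}{\mathsf{one}}
\newcommand{\tcopy}{\mathsf{copy}}
\newcommand{\tflip}{\mathsf{flip}}

\begin{document}
\title{A short proof of the sharp bounds for imperfect instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An instrument that is correlated with a hidden confounder can violate Pearl's instrumental inequality and the Balke--Pearl bound on the average causal effect. How strong must the correlation be to produce a given violation? For binary variables, Miklin, Gachechiladze, Moreno and Chaves found the exact answers by solving two dual linear programs. Here we prove both formulas in a few lines, for every distribution of the instrument and every attainable violation. The lower bounds follow from the triangle inequality on a $2\times2$ table, and one model with three latent values attains both. The same table gives exact formulas for the inequalities of Bonet and of K\'edagni and Mourifi\'e, which had been treated numerically. We close by applying the formulas to quantum violations.
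\end{abstract}

\maketitle

\section{Introduction}

A correlation between a treatment $A$ and an outcome $B$ may be due entirely to a latent common cause $\Lambda$. An instrument $X$, which acts on $B$ only through $A$ and is independent of $\Lambda$, helps to exclude this possibility. With such a variable, the observed distribution obeys instrumental inequalities~\cite{Pearl} and gives lower bounds on the average causal effect (ACE)~\cite{BP}. Independence from an unobserved variable is, however, hard to guarantee. What remains of these bounds when it holds only approximately?

Miklin, Gachechiladze, Moreno and Chaves~\cite{MGMC} answered this question in terms of the $l_1$-distance $\M$ between the distribution of $(X,\Lambda)$ and the product of its marginals. Their main result (Lemmas 2 and 3 of the arXiv version) concerns binary $X,A,B$. The least $\M$ that allows a violation by $\alpha$ is
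\begin{equation}\label{eq:main}
4p_0p_1\,\alpha\quad\text{for Pearl's inequality},\qquad
\frac{4p_0p_1}{2-p_0}\,\alpha\quad\text{for the Balke--Pearl bound},
\end{equation}
where $p_x=p(X=x)$. Their proof, the only one known to us, sets up a linear program over $32$ probabilities and solves its dual separately in each case. For the causal bound, this involves a list of $64$ matrix entries and a dual point with $20$ coordinates, to be checked against $32$ constraints that depend on $p_0$.

We prove Eq.~\eqref{eq:main} without linear programming. The idea is that conditioning on $X=x$ changes the probability of a latent event by at most $\M/(4p_x)$. Pearl's inequality conditions once on each value of $X$, while the causal bound conditions twice on $X=0$ and once on $X=1$. The violations are therefore at most $\frac{\M}{4}(\frac1{p_0}+\frac1{p_1})$ and $\frac{\M}{4}(\frac2{p_0}+\frac1{p_1})$, which gives the constants in Eq.~\eqref{eq:main}. A single example shows that both are sharp.

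The ingredients have precedents. Response functions are used as in Ref.~\cite{BP}. For a perfect instrument, the event inclusions below are those of Richardson and Robins~\cite{RR}; see also Finkelstein and Shpitser~\cite{FS}. The estimate on conditioning is the elementary comparison between the strong mixing and absolute regularity coefficients~\cite[Eq.~(1.11)]{Bradley}. For Bell inequalities, Hall~\cite{Hall} combined variational-distance estimates with explicit saturating models. Our contribution is to see that these tools, applied term by term, lose nothing in the present problem. Each is proved where it is used.

Sec.~\ref{sec2} fixes the setting. Sec.~\ref{sec3} contains the proofs, and the whole argument for Eq.~\eqref{eq:main} consists of Eq.~\eqref{eq:key} and Lemmas~\ref{lem:pearl} and~\ref{lem:ace}. For completeness we also prove the other numbered statements of Ref.~\cite{MGMC}, keeping their numbers, and we add one result for non-binary instruments. Sec.~\ref{sec4} turns to quantum violations and Sec.~\ref{sec5} to what is left open.

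\textbf{Notations:} For an event $E$ we abbreviate $p(E|X=x)$ to $p(E|x)$, and $p(a,b|x)$ means $p(A=a,B=b|X=x)$. The probabilities $p_x$ are fixed and positive. All variables take finitely many values, and logarithms are to base $2$.

\section{Response functions, instrumental inequalities and causal bounds}
\label{sec2}

As in Ref.~\cite{MGMC}, the latent variable is a pair of response functions $\Lambda=(f,g)$, labeled there by $(\lambda_a,\lambda_b)$, with
\begin{equation}
A=f(X),\qquad B=g(A),\qquad p(b|\mathrm{do}(a))=p\big(g(a)=b\big).
\end{equation}
A \emph{model} is any distribution $p(x,\lambda)$ with the prescribed marginal $p_x$. The instrument is \emph{perfect} if $X$ and $\Lambda$ are independent.

For binary $A$ and $B$ there are four functions $g$: the constants $\tzero$ and $\tone$, the function $\tcopy(a)=a$, and the function $\tflip(a)=1-a$. The constants do not contribute to the average causal effect, so
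\begin{equation}\label{eq:ace}
\ACE=\max_{a,a',b}\big|p(b|\mathrm{do}(a))-p(b|\mathrm{do}(a'))\big|=\big|p(\tcopy)-p(\tflip)\big|.
\end{equation}

Pearl's inequality and the Balke--Pearl bound state that a perfect instrument satisfies $V\le0$ and $\ACE\ge C_1$, where
\begin{align}
V&=p(0,0|0)+p(0,1|1)-1,\label{eq:V}\\
C_1&=2p(0,0|0)+p(1,1|0)+p(0,1|1)+p(1,1|1)-2\nonumber\\
&=p(0,0|0)-p(A\ne B|0)-p(B=0|1).\label{eq:C}
\end{align}
The last line uses only normalization. The respective violations are $V$ and $C_1-\ACE$, and neither can exceed $1$ in any model. Relabeling the values of $X$, $A$ and $B$ gives the other versions of these inequalities, and the results below carry over with the same relabeling.

\section{Dropping the independence assumption}
\label{sec3}

Following Refs.~\cite{CKBG,MGMC}, we measure the dependence in a model by
\begin{equation}
\M=\sum_{x,\lambda}|D(x,\lambda)|,\qquad D(x,\lambda)=p(x,\lambda)-p_x\,p(\lambda).
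\end{equation}

\subsection{Quantifying the effect of dependence}

Every row and every column of the table $D$ sums to zero. Fix a value $x$ and a set $E$ of latent values, and cut $D$ into four blocks according to whether $X=x$ and whether $\Lambda\in E$. The block sums are then $d,-d,-d,d$, where $d=p_x[p(E|x)-p(E)]$. The triangle inequality gives $4|d|\le\M$, that is,
\begin{equation}\label{eq:key}
\boxed{\ \big|p(E|x)-p(E)\big|\le\frac{\M}{4p_x}.\ }
\end{equation}

Before using this estimate, we record the general shape of the problem, for any finite ranges of $X,A,B$. Let $K\ge0$ be an inequality valid for perfect instruments. Here $K$ is either an affine function of the observed and interventional probabilities, or the ACE minus such a function. The minimal dependence for a violation by $\alpha$ is
\begin{equation}
m(\alpha)=\min\{\M:\ K\le-\alpha\},\qquad \alpha\le\alpha_{\max}=-\min K,
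\end{equation}
where both minima are over models and exist by compactness. The following is a standard fact about polyhedra. None of the lemmas relies on it.

\begin{observation}\label{obs}
The function $m$ is nondecreasing, convex and piecewise linear.
\end{observation}
\begin{proof}
Increasing $\alpha$ shrinks the set of admissible models, so $m$ is nondecreasing. Since $p_x$ is fixed, both $K$ and $\M$ are maxima of finitely many affine functions of the model $p$. The triples $(p,\alpha,t)$ with $K\le-\alpha$ and $\M\le t$ are thus described by finitely many linear inequalities. Eliminate the coordinates of $p$ one at a time, by requiring each lower bound on a coordinate to be at most each upper bound (Fourier--Motzkin elimination). What remains is a finite linear description of $\{(\alpha,t):\alpha\le\alpha_{\max},\ t\ge m(\alpha)\}$. Hence $m$ is a maximum of finitely many affine functions.
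\end{proof}

\subsection{Minimal dependence for binary variables}

Let $X,A,B$ be binary. Sharpness in both lemmas comes from the following model, with a parameter $\delta\in[0,1]$:
\begin{equation}\label{eq:model}
\begin{array}{c|ccc}
p(x,\lambda)&\ f(x)=x,\ g=\tcopy\ &\ f\equiv0,\ g=\tzero\ &\ f\equiv0,\ g=\tflip\ \\ \hline
x=0&p_0(1-\delta)&p_0\delta&0\\
x=1&p_1(1-\delta)&0&p_1\delta
\end{array}
\end{equation}
(Its columns are suggested by the dual constraints with indices $5$, $0$ and $2$ used in Ref.~\cite{MGMC}.) The first column of $D$ vanishes, and its other four entries are $\pm p_0p_1\delta$. If $X=0$, then $(A,B)=(0,0)$. If $X=1$, then $B=1$, and $A=0$ with probability $\delta$. Therefore
\begin{equation}\label{eq:values}
\M=4p_0p_1\delta,\qquad V=\delta,\qquad C_1=1,\qquad \ACE=|1-\delta-p_1\delta|=|1-(2-p_0)\delta|.
\end{equation}

\begin{lemma}\label{lem:pearl}
For Pearl's inequality $V\le0$, one has $m(\alpha)=4p_0p_1\alpha$ for all $\alpha\in[0,1]$.
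\end{lemma}
\begin{proof}
Let $E$ be the event $g(0)=0$. The outcome $(A,B)=(0,0)$ implies $E$, and the outcome $(0,1)$ excludes it. By Eq.~\eqref{eq:key}, every model satisfies
\begin{equation}\label{eq:pearlproof}
V\le p(E|0)-p(E|1)\le\frac{\M}{4p_0}+\frac{\M}{4p_1}=\frac{\M}{4p_0p_1}.
\end{equation}
By Eq.~\eqref{eq:values}, the choice $\delta=\alpha$ gives violation $\alpha$ with the stated dependence.
\end{proof}

\begin{lemma}\label{lem:ace}
For the causal bound $\ACE\ge C_1$, one has $m(\alpha)=\frac{4p_0p_1}{2-p_0}\alpha$ for all $\alpha\in[0,1]$.
\end{lemma}
\begin{proof}
The outcome $(0,0)$ requires $g$ to be $\tzero$ or $\tcopy$. Moreover, $\tflip$ forces $A\ne B$ and $\tzero$ forces $B=0$. Insert these three facts into Eq.~\eqref{eq:C}, and apply Eq.~\eqref{eq:key} to each term:
\begin{align}
C_1&\le p(\tzero\text{ or }\tcopy|0)-p(\tflip|0)-p(\tzero|1)\nonumber\\
&\le p(\tcopy)-p(\tflip)+\frac{\M}{4p_0}+\frac{\M}{4p_0}+\frac{\M}{4p_1}
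\ \le\ \ACE+\frac{2-p_0}{4p_0p_1}\,\M.\label{eq:aceproof}
\end{align}
By Eq.~\eqref{eq:values}, the choice $\delta=\alpha/(2-p_0)$ gives $C_1=1$ and $\ACE=1-\alpha$, with the stated dependence.
\end{proof}

This completes the proof of Eq.~\eqref{eq:main}. Eqs.~\eqref{eq:pearlproof} and~\eqref{eq:aceproof} are already the two adapted inequalities of Ref.~\cite{MGMC}. The general version is stated there through a dual variable $u$, which is the slope of $m$.

\begin{corollary}
Suppose that some model violates $K\ge0$, and let $u$ be the slope of $m$ immediately to the right of $\alpha=0$. Then $u>0$, and every model satisfies $K+\M/u\ge0$.
\end{corollary}
\begin{proof}
Perfect instruments show that the minimum of $m$ is $0$, while validity of the inequality gives $m(\alpha)>0$ for $\alpha>0$. A convex function can be constant on an interval only at its minimum value, so $u>0$. If $K\ge0$ there is nothing to prove. Otherwise, convexity gives $\M\ge m(-K)\ge m(0)-uK\ge-uK$.
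\end{proof}

\subsection{Cost in mutual information}

Dependence can also be measured by the mutual information $I(X;\Lambda)=H(X)-H(X|\Lambda)$. In this case the argument of Ref.~\cite{MGMC}, based on Fano's inequality, is already short. We only write it in self-contained form, with $h$ denoting the binary entropy and $\oplus$ addition modulo $2$.

\begin{lemma}
Let $X,A,B$ be binary and $p_0=p_1=\frac12$. For $\alpha\in(0,1]$, the least $I(X;\Lambda)$ among models with $V=\alpha$ is $1-h\big(\frac{1+\alpha}{2}\big)$.
\end{lemma}
\begin{proof}
Put $N=X\oplus g(0)$. The first inequality in Eq.~\eqref{eq:pearlproof} gives $p(N=0)=\frac12[p(E|0)+1-p(E|1)]\ge\frac{1+\alpha}{2}$. Since $h$ decreases on $[\frac12,1]$,
\begin{equation}
H(X|\Lambda)=H(N|\Lambda)\le H(N)\le h\Big(\frac{1+\alpha}{2}\Big).
\end{equation}
For equality, let $f\equiv0$ and let $g$ be uniform on $\{\tzero,\tone\}$. Draw a bit $N$ independently with $p(N=0)=\frac{1+\alpha}2$, and set $X=g(0)\oplus N$. Then $X$ is uniform, $V=\alpha$, and both inequalities above are equalities.
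\end{proof}

\subsection{Beyond binary instruments}

When $X$ takes more values and $A,B$ remain binary, two further instrumental inequalities appear, due to Bonet~\cite{Bonet} and to K\'edagni and Mourifi\'e~\cite{KM}. By normalization, the representatives in Ref.~\cite{MGMC} can be written as
\begin{align}
p\big((A,B)\ne(0,1)\,|\,0\big)+p(B=1|1)+p(A\ne B|2)-1&\ge0,\label{eq:bonet}\\
p(B=1|0)+p(A\ne B|1)+p(B=0|2)+p(A=B|3)-1&\ge0.\label{eq:km}
\end{align}
Both have the form $K=\sum_xp(F_x|x)-1\ge0$ for events $F_x$, as do the logical Bell inequalities of Ref.~\cite{AH}. Their minimal dependence was computed numerically in Ref.~\cite{MGMC} for particular distributions of $X$. The table $D$ gives it for all distributions.

\begin{lemma}\label{lem:more}
For either of Eqs.~\eqref{eq:bonet} and~\eqref{eq:km}, let $i\ne j$ be two least likely values of $X$ among those occurring in the inequality. Then $m(\alpha)=\frac{4p_ip_j}{p_i+p_j}\alpha$ for all $\alpha\in[0,1]$.
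\end{lemma}
\begin{proof}
All sums run over the values $x$ occurring in the inequality, and we take $p_i\le p_j$. Let $T_x$ be the set of functions $g$ that force $F_x$ whatever the value of $A$. In order of increasing $x$, these sets are $\{\tzero,\tcopy\},\{\tone\},\{\tflip\}$ for Eq.~\eqref{eq:bonet}, and $\{\tone\},\{\tflip\},\{\tzero\},\{\tcopy\}$ for Eq.~\eqref{eq:km}. In each case they partition the four functions, so $\sum_xp(T_x)=1$.

Put $t_x=p_x|p(T_x)-p(T_x|x)|$. Eq.~\eqref{eq:key} gives $t_x\le\M/4$. Also $\sum_xt_x\le\M/2$, because row $x$ of $D$ splits into two parts with sums $t_x$ and $-t_x$. Hence
\begin{equation}
-K\le\sum_x\big[p(T_x)-p(T_x|x)\big]\le\sum_x\frac{t_x}{p_x}
\le\Big(\frac1{p_i}-\frac1{p_j}\Big)t_i+\frac1{p_j}\sum_xt_x
\le\frac{\M}{4}\Big(\frac1{p_i}+\frac1{p_j}\Big).
\end{equation}

For sharpness, choose $g_k\in T_k$ for $k=i,j$. Since $g_k\notin T_x$ for $x\ne k$, there is a function $f_k$ such that $\lambda_k=(f_k,g_k)$ avoids $F_x$ on input $x$ for every $x\ne k$. Set $\Lambda=\lambda_j$ when $X=i$, and $\Lambda=\lambda_i$ when $X=j$. For any other value of $X$, draw $\lambda_j$ and $\lambda_i$ with probabilities proportional to $p_i$ and $p_j$, respectively. This last distribution is also the marginal of $\Lambda$. Thus $D$ has just four nonzero entries, each equal to $\pm p_ip_j/(p_i+p_j)$, and $K=-1$.

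The constant model $\Lambda=\lambda_i$ has $D=0$ and $K=0$. Both $D$ and $K$ are affine in the model, so mixing the two models with weights $\alpha$ and $1-\alpha$ attains the bound.
\end{proof}

\section{Classical cost of quantum violations}
\label{sec4}

An entangled common cause can violate these bounds even when the instrument is perfect~\cite{Chaves18,GMC}. Ref.~\cite{MGMC} reports quantum violations by $3-2\sqrt2$ for $\ACE\ge C_1$, by $(\sqrt2-1)/2$ for Eq.~\eqref{eq:bonet}, and by $\sqrt2-1$ for Eq.~\eqref{eq:km}. We take these values as given. By Lemmas~\ref{lem:ace} and~\ref{lem:more}, the least dependence with which a classical model matches them is, respectively,
\begin{equation}
(3-2\sqrt2)\,\frac{4p_0p_1}{2-p_0},\qquad
(\sqrt2-1)\,\frac{2p_ip_j}{p_i+p_j},\qquad
(\sqrt2-1)\,\frac{4p_ip_j}{p_i+p_j}.
\end{equation}
The first expression is that of Ref.~\cite{MGMC}. For uniform instruments with three and four values, the other two become $(\sqrt2-1)/3$ and $(\sqrt2-1)/2$, in agreement with the numerical results there.

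\section{Discussion}
\label{sec5}

The sharp bounds for an imperfect binary instrument follow from an ordinary derivation of the bounds for a perfect one, with an error of $\M/(4p_x)$ added at each use of independence. This also explains why the causal bound treats $p_0$ and $p_1$ differently: its derivation uses $X=0$ twice. The absolute value in the ACE needs no case distinction, since the signed effect suffices for the lower bound and is nonnegative in the extremal model.

Other ways of relaxing independence are studied in sensitivity analysis. For instance, Diegert, Masten and Poirier~\cite{DMP} consider, among other restrictions, a bound on the Kolmogorov--Smirnov distance between the conditional distributions of each potential outcome. Any restriction that controls $|p(E|x)-p(E)|$ for the events used above can replace Eq.~\eqref{eq:key}, although sharpness then has to be examined again.

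We have not derived closed forms for the two causal bounds with a ternary instrument that Ref.~\cite{MGMC} explores numerically. It would be interesting to know whether equally small models are extremal for those bounds, and for treatments and outcomes with more than two values.

\end{document}
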